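\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\Id}{\mathbb I}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\tv}{\mathrm d_{\mathrm{TV}}}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Sampling sparse convex bodies in nearly linear time\\ via localization schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from an isotropic convex body in $n$ dimensions that is defined by sparse convex constraints: each constraint involves at most $\Delta$ variables, and each variable appears in at most $\Delta$ constraints. We give an algorithm that needs no warm start and reaches total variation distance $\epsilon$ in total time $n\,(\Delta\log(n/\epsilon))^{O(1)}$ and parallel time $(\Delta\log(n/\epsilon))^{O(1)}$. For bounded $\Delta$ this is optimal up to logarithmic factors. In comparison, the best known cold-start bound for general isotropic bodies is $\tilde O(n^{5/2})$ membership queries. The result extends to well-conditioned logconcave densities with local convex potentials. We also show that a sparse isotropic body contained in a cube of polylogarithmic side has a polylogarithmic log-Sobolev constant, which is false without sparsity. The proof runs stochastic localization for only polylogarithmic time, after which the measure typically splits into small, nearly independent truncated Gaussians.
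\end{abstract}

\section{Introduction}

Sampling from a convex body is the basic step in volume computation and in Bayesian inference with constraints. For a general isotropic body in $\R^n$, the behavior of the standard random walks is now well understood. Chen and Eldan~\cite{CE26} proved that hit-and-run mixes in $\tilde O(n^2)$ steps from a warm start, by using stochastic localization to pass from the uniform measure to truncated Gaussians. Without a warm start, the best bound known to us is $\tilde O(n^{5/2})$ membership queries~\cite{KV26b}. Each step or query handles a vector in $\R^n$, so these bounds amount to about $n^3$ and $n^{7/2}$ operations for one sample.

Many bodies of interest have a description of size only $O(n)$. Examples are the fractional matching and fractional independent set polytopes of bounded-degree graphs, and sets of signals subject to local shape constraints. It is natural to ask whether such a body, if it is isotropic, can be sampled in about the time it takes to read it. We show that it can.

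\begin{theorem}[main theorem, informal]
Let $K\subset\R^n$ be an isotropic convex body defined by convex constraints, each involving at most $\Delta$ variables, with each variable in at most $\Delta$ constraints. Starting from the origin, one can generate a point whose law is within total variation distance $\epsilon$ of the uniform measure on $K$ in time
\[
n\,\big(\Delta\log(n/\epsilon)\big)^{O(1)}.
\]
\end{theorem}

The precise statement is Theorem~\ref{thm:main}. It also covers non-uniform densities, and it only requires the covariance to be well conditioned.

We start from the reduction to truncated Gaussians in~\cite{CE26}. There the localization runs until time $n$, so that a step of the walk barely sees the boundary. We stop at a polylogarithmic time. A nearly linear number of constraints may still matter at that time, but they typically form clusters of polylogarithmic size, and the clusters can be sampled separately. This holds at equilibrium. A cold start raises two further difficulties, and resolving them is our main contribution.

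First, isotropy gives a Poincar\'e inequality, and the usual convergence bounds based on it lose a power of $n$ from a cold start. We use the cluster structure to show that, near a typical center, the covariance of the localized measure is Lipschitz with respect to the $\ell_\infty$ norm of the center. This turns the Poincar\'e inequality into geometric convergence in Wasserstein distance from every point of a cube. A log-Sobolev inequality follows (Theorem~\ref{thm:lsi}).

Second, away from equilibrium the relevant constraints can form a giant cluster, which we cannot afford to sample. We smooth the constraints in large clusters and enforce those in small clusters exactly. The resulting bias is at most a small multiple of the current distance to equilibrium, so it vanishes as the chain converges.

\paragraph{Remark.} The exponent of the logarithm in our bound is large, and we have not tried to reduce it. The result concerns asymptotic complexity. Also, the body must be well conditioned in the coordinates in which it is sparse, since a general rounding map destroys sparsity. Appendix~\ref{app:examples} gives two families for which this is automatic.

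\subsection{Related work}

The warmness dependence in~\cite{CE26} was made polylogarithmic by Zhang~\cite{Zha26}. Kook and Vempala~\cite{KV26a} proved spectral gaps of order $n^{-2}$ for hit-and-run and $n^{-3}$ for coordinate hit-and-run on isotropic bodies, up to the KLS constant. For an arbitrary polytope with $m$ facets, Gu, Shi, Tian and Yang~\cite{GSTY26} sample from a cold start in time $\tilde O(m^2n^{\omega-1})$, where $\omega$ is the matrix multiplication exponent. These results do not assume sparsity. Mangoubi and Vishnoi~\cite{MV19} speed up the ball walk by skipping constraints that are far from tight.

For strongly logconcave targets whose nonsmooth part is separable, Ascolani, Lavenant and Zanella~\cite{ALZ24} show that the Gibbs sampler contracts entropy at a rate of order $1/n$ divided by the condition number. Overlapping hard constraints are not separable. Billiard dynamics relax quickly in $L^2$ on convex domains~\cite{EL24}, and their reflections are local for sparse polytopes, but we know of no nearly linear bound on their cost from a cold start.

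Our chain modifies the proximal sampler~\cite{LST21,CCSW22,KVZ26}, which is the chain associated with stochastic localization~\cite{Eld13,CE25}. The counting of clusters follows Beck~\cite{Bec91} and Alon~\cite{Alo91}. Shattering of this kind was used for discrete spin systems by Chen, Liu and Vigoda~\cite{CLV21}. Our inner loop is a split Gibbs sampler, analyzed by Wasserstein contraction as in~\cite{VPD22}. The argument of Section~\ref{sec:contraction} resembles persistence of excitation arguments in adaptive control~\cite{MN77}.

\subsection{Formal statement of the problem and results}

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\B_p$ is the closed unit ball of $\ell_p$ in the relevant dimension. The letters $C,c$ denote positive universal constants that may change from line to line.

\paragraph{Sparse targets.} Let $\A$ be a finite set of \emph{constraints}. Each $a\in\A$ has a nonempty set of variables $S_a\subset[n]$, a closed convex set $K_a\subset\R^{S_a}$, and a convex function $V_a:K_a\to\R$. Write $x_a$ for the restriction of $x$ to $S_a$. The target is the probability measure
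\[
\mu(x)\propto\prod_{a\in\A}e^{-V_a(x_a)}\one_{K_a}(x_a).
\]
It is \emph{$\Delta$-sparse} if $|S_a|\le\Delta$ for all $a$ and each variable lies in at most $\Delta$ of the sets $S_a$. In particular $|\A|\le n\Delta$. When all $V_a$ vanish, $\mu$ is uniform on a convex body, which we also call $\Delta$-sparse.

\paragraph{Conditioning.} For $R\ge1$, the target is \emph{$R$-conditioned} if
\[
R^{-2}\Id\preceq\Cov(\mu)\preceq R^2\Id,\qquad \|\E_\mu X\|_\infty\le R,\qquad R^{-1}\B_2\subset K_a\ \text{ for all }a,
\]
and $|V_a(x)-V_a(x')|\le R(1+|x|+|x'|)\,|x-x'|$ for all $x,x'\in K_a$. An isotropic body contains $\B_2$~\cite[Theorem 4.1]{KLS95}, so its uniform measure is $1$-conditioned.

\paragraph{Model of computation.} The algorithm is given $R$, $\epsilon$ and the sets $S_a$. A real arithmetic operation, a uniform or Gaussian random number, a membership test for one $K_a$, and an evaluation of one $V_a$ each cost one unit.

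\begin{theorem}\label{thm:main}
There is an algorithm that, for every $\Delta$-sparse $R$-conditioned target $\mu$ on $\R^n$ and every $\epsilon\in(0,1/2)$, outputs a point whose law is within total variation distance $\epsilon$ of $\mu$. Its running time is at most
\[
Cn\,\big(R\Delta\log(n/\epsilon)\big)^{C},
\]
and its parallel depth is at most $C(R\Delta\log(n/\epsilon))^{C}$.
\end{theorem}

The same analysis has a geometric consequence.

\begin{theorem}\label{thm:lsi}
Let $\mu$ be uniform on a $\Delta$-sparse convex body $K\subset[-R,R]^n$, and suppose that $R^{-2}\Id\preceq\Cov(\mu)\preceq R^2\Id$. Then for all smooth $f$,
\[
\mathrm{Ent}_\mu(f^2)\le C(R\Delta\log 2n)^C\int|\nabla f|^2\,d\mu .
\]
\end{theorem}

For general isotropic bodies, the optimal bound on the log-Sobolev constant is linear in the diameter~\cite{LV24}. Containment in a cube does not help without sparsity. Indeed, write $\bar x=\frac1n\sum_ix_i$ and consider
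\[
\big\{x:\ 0\le\bar x\le1,\ \ \|x-\bar x\one\|_\infty\le1-\bar x/\sqrt n\,\big\}\subset[-2,2]^n .
\]
Its covariance is comparable to $\Id$. The $1$-Lipschitz function $\sqrt n\,\bar x$ has density proportional to $(1-r/n)^{n-1}$ on $[0,\sqrt n]$, so the log-Sobolev constant is at least $c\sqrt n$.

Both theorems are proved in Section~\ref{sec:main}, from lemmas established in the later sections.

\section{Preliminaries}

\subsection{Logconcavity and concentration}

We use the following known results. The quadratic Wasserstein distance is denoted by $W_2$.

\begin{enumerate}
\item[(F1)] A logconcave measure $\mu$ on $\R^n$ has Poincar\'e constant $C_P(\mu)\le C\log n\,\|\Cov(\mu)\|$~\cite{Kla23}. The logarithm has recently been removed (see~\cite{BKL26}), but we do not need this.

\item[(F2)] A logconcave density $p$ on $\R^d$ with covariance $\succeq\Id$ satisfies $p(z)\ge e^{-Cd}\sup p$ at all points $z$ within distance $1/9$ of its mean. A real logconcave variable of variance $\sigma^2$ satisfies $\Prob(|X-\E X|>r\sigma)\le e^{1-r}$~\cite[Section 5]{LV07}.

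\item[(F3)] Let $\nu\propto g(x)e^{-|x-y|^2/2h^2}$ with $g$ logconcave. Then $C_P(\nu)\le h^2$, and $W_2(\nu',\nu)^2\le2h^2\,\mathrm{KL}(\nu'\|\nu)$ for all $\nu'$. Also $\int e^{\theta(f-\E_\nu f)}d\nu\le e^{\theta^2h^2/2}$ for every $1$-Lipschitz $f$ and $\theta\in\R$. See~\cite{BGL14}.

\item[(F4)] Suppose $\mu$ is logconcave and $\mu(f\ge\E_\mu f+r)\le2e^{-r^2/\sigma^2}$ for all $r>0$ and all $1$-Lipschitz $f$. Then $\mu$ satisfies a log-Sobolev inequality with constant $C\sigma^2$~\cite{Mil10}.

\item[(F5)] Let $D\subset\R^d$ be convex with $\B_2\subset D\subset\Lambda\B_2$, and let $U$ be convex and $\Lambda$-Lipschitz on $D$. Given membership and evaluation oracles, one can sample from the density proportional to $e^{-U}\one_D$, within total variation distance $\delta$, in time polynomial in $d$, $\Lambda$ and $\log(1/\delta)$~\cite{LV06}.
\end{enumerate}

We also use two elementary bounds. If $\nu,\nu'$ are supported in $r\B_2$, then
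\begin{equation}\label{eq:tvto}
W_2(\nu,\nu')^2\le4r^2\,\tv(\nu,\nu'),\qquad \|\Cov(\nu)-\Cov(\nu')\|\le6r^2\,\tv(\nu,\nu').
\end{equation}

\subsection{Background on stochastic localization}

At time $h^{-2}$, the stochastic localization of $\mu$ is distributed as the conditional law of $X\sim\mu$ given $X+hZ$, where $Z$ is an independent standard Gaussian vector~\cite{EM22}. This is the only description of the process that we need. The next lemma shows how such conditional laws depend on the observation.

\begin{lemma}\label{lem:tilt}
Let $g:\R^d\to[0,1]$ be logconcave with positive integral. Let $\nu_y\propto g(x)e^{-|x-y|^2/2h^2}$ and $J(y)=h^{-2}\Cov(\nu_y)$. Then $0\preceq J\preceq\Id$, and for all $y,u\in\R^d$:
\begin{enumerate}
\item[(i)] Put $D=\int_0^1\langle u,(\Id-J(y+ru))u\rangle\,dr$. An optimal coupling $(X,X')$ of $\nu_{y+u}$ and $\nu_y$ satisfies
\[
\E|X-X'|^2\le|u|^2-D,\qquad \E|X-X'-u|^2\le D .
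\]
\item[(ii)] $\tv(\nu_{y+u},\nu_y)\le|u|/2h$.
\item[(iii)] $\|J(y+u)-J(y)\|\le2|u|/h$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound $J\preceq\Id$ follows from (F3). Let $b(y)$ be the mean of $\nu_y$. Then $\nabla b=J$, and
\[
h^2\big(\mathrm{KL}(\nu_{y+u}\|\nu_y)+\mathrm{KL}(\nu_y\|\nu_{y+u})\big)=\langle u,b(y+u)-b(y)\rangle=|u|^2-D .
\]
Applying (F3) and Pinsker's inequality to the smaller divergence gives the first inequality in (i), and (ii). Since $\langle u,\E(X-X')\rangle=|u|^2-D$, expanding the square gives the second inequality in (i).

For a unit vector $\alpha$, the derivative of $\langle\alpha,J(y)\alpha\rangle$ in the direction $u$ equals
\[
h^{-4}\Cov_{\nu_y}\big(\langle\alpha,X-b(y)\rangle^2,\langle u,X\rangle\big).
\]
By the Poincar\'e inequality, the two arguments have variances at most $4h^4$ and $h^2|u|^2$. This proves (iii).
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

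We first put the target in a convenient form. We say that it is in \emph{normal form} if
\[
\mu\propto e^{\langle v,x\rangle}\one_K(x),\qquad K=\{x\in Q:\ x_a\in K_a\text{ for all }a\},\qquad Q=[-R,R]^n,
\]
where the constraints are $\Delta$-sparse, $v$ is a known vector, and
\[
\|v\|_\infty\le1,\qquad \B_2\subset K_a\subset[-R,R]^{S_a},\qquad \Id\preceq\Cov(\mu)\preceq R^2\Id .
\]

\begin{lemma}\label{lem:normal}
It suffices to prove Theorem~\ref{thm:main} for targets in normal form.
\end{lemma}

The proof, by lifting, truncating and rescaling, is in Appendix~\ref{app:normal}. From now on $\mu$ is in normal form.

\paragraph{Parameters.} Let $C_0$ be a sufficiently large universal constant, and set
\[
L=\big\lceil C_0\big(R+\Delta+\log(n/\epsilon)\big)\big\rceil,\qquad k=L^3,\quad w=L^{-8},\quad h=L^{-12},\quad \tau=L^{-300}.
\]
A quantity is \emph{negligible}, written $\negl$, if it is at most $(nL)^Ce^{-cL}$ with $C,c$ independent of $C_0$. Negligible quantities remain so under square roots and under multiplication by fixed powers of $n$ and $L$. For $C_0$ large, each one that occurs below is less than both $\epsilon/4$ and $L^{-200}$.

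\paragraph{Tight constraints.} A constraint $a$ is \emph{$r$-tight} at $x$ if $x_a+r\B_1\not\subset K_a$. Equivalently, one of the points $x_a\pm re_i$, $i\in S_a$, lies outside $K_a$. Two constraints are \emph{adjacent} if they share a variable. An \emph{$r$-cluster} at $x$ is a connected component of the set of $r$-tight constraints. Define
\[
H(x)=\text{the union of the $2w$-clusters at $x$ that have at most $k$ constraints.}
\]

\paragraph{The two chains.} The smoothed version of a constraint is the logconcave function
\[
\phi_a(x_a)=\Prob(x_a+\tau Z\in K_a),\qquad Z\sim\mathcal N(0,\Id).
\]
For $H\subset\A$ and $y\in\R^n$, let
\begin{equation}\label{eq:nu}
\nu^H_y(x)\propto e^{-|x-y|^2/2h^2}\,\one_Q(x)\prod_{a\in H}\one_{K_a}(x_a)\prod_{a\notin H}\phi_a(x_a),
\qquad J^H(y)=h^{-2}\Cov(\nu^H_y).
\end{equation}
We omit the superscript when $H=\A$. One step from $x\in Q$ is as follows.
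\begin{enumerate}
\item Set $y=x+h^2v+hZ$, with $Z\sim\mathcal N(0,\Id)$.
\item Move to a sample from $\nu_y$ (the \emph{exact chain}) or from $\nu_y^{H(x)}$ (the \emph{hybrid chain}).
\end{enumerate}
If $x\sim\mu$, then $\nu_y$ is the conditional law of $x$ given $y$. Hence the exact chain is the proximal sampler, and its kernel $P$ is reversible and positive semidefinite on $L^2(\mu)$. The algorithm simulates the hybrid chain. That chain may leave $K$, and it does not preserve $\mu$ exactly.

\medskip
The analysis has two main steps. The first describes the localized measures near a typical point of $K$. Call $x^*\in K$ \emph{shattered} if every $3w$-cluster at $x^*$ has at most $k$ constraints.

\begin{lemma}\label{lem:shatter}
The probability that $X\sim\mu$ is not shattered is negligible.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $x^*\in K$ be shattered and let $\|y^*-x^*\|_\infty\le(L+1)h$. Let $x\in Q$ be arbitrary, let $u=x-x^*$, and let $H\supset H(x)$. Then:
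\begin{enumerate}
\item[(i)] $W_2(\nu^H_{y^*},\nu_{y^*})^2\le L^{-200}|u|^2+\negl$.
\item[(ii)] If $|u|\le h$, then $\tv(\nu^H_{y^*},\nu_{y^*})$ is negligible.
\item[(iii)] $\|J^H(y^*+ru)-J(y^*)\|\le L^{-27}$ for all $0\le r\le L^{-42}$.
\end{enumerate}
\end{lemma}

Part (iii) controls a fraction $L^{-42}$ of the segment from $y^*$ to $y^*+u$, even though $|u|$ may be of order $\sqrt n$. The second step uses this to prove convergence from any starting point. Let $T=L^{70}(L^{28}+1)$.

\begin{lemma}\label{lem:contract}
Let $(X_t)$ be the exact or the hybrid chain, started at any point of $Q$. Then $W_2(\mathrm{law}(X_T),\mu)$ and $\tv(\mathrm{law}(X_{T+1}),\mu)$ are negligible.
\end{lemma}

Finally, the hybrid chain can be run efficiently from every state.

\begin{lemma}\label{lem:implement}
From any $x\in Q$, one step of the hybrid chain can be simulated with negligible total variation error, in time $nL^C$ and parallel depth $L^C$.
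\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:normal} we may assume normal form. Simulate $T+1$ steps of the hybrid chain from the origin, using Lemma~\ref{lem:implement}. The simulation errors add up to a negligible amount. By Lemma~\ref{lem:contract}, the law of the output is within a negligible distance of $\mu$, and hence within $\epsilon$. The time is $(T+1)nL^C$ and the depth is $(T+1)L^C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
Translate the centroid to the origin and dilate by $R$. The new body has covariance $\succeq\Id$, so it contains $\B_2$. After intersecting each $K_a$ with a cube, it is in normal form with $v=0$ and with $2R^2$ in place of $R$. Take $\epsilon=1/4$.

Let $f$ be $1$-Lipschitz. By Lemma~\ref{lem:tilt}(i), the map $y\mapsto\int f\,d\nu_y$ is $1$-Lipschitz, and hence so is $Pf$. Applying (F3) to each half of the step gives $Pe^{\theta f}\le e^{\theta Pf+\theta^2h^2}$. By Lemma~\ref{lem:contract}, $|P^Tf-\E_\mu f|\le1$ at every point of $K$. Therefore, for $\theta>0$,
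\[
\int e^{\theta f}d\mu=\int P^Te^{\theta f}d\mu\le\exp\big(\theta\,\E_\mu f+\theta+\theta^2Th^2\big).
\]
It follows that $\mu(f\ge\E_\mu f+1+r)\le e^{-r^2/4Th^2}$. So the hypothesis of (F4) holds with $\sigma^2=T$, which proves the theorem.
\end{proof}

\paragraph{Overview of the rest of the proof.} Section~\ref{sec:structure} proves Lemmas~\ref{lem:shatter} and~\ref{lem:local}. Section~\ref{sec:contraction} deduces Lemma~\ref{lem:contract} from them. Section~\ref{sec:implement} proves Lemma~\ref{lem:implement}.

\section{Structure of the localized measures}\label{sec:structure}

\subsection{Small clusters: Proof of Lemma~\ref{lem:shatter}}

The coordinates of $X$ are dependent. The following lemma lets us bound small probabilities as if they were independent.

\begin{lemma}\label{lem:cube}
Let $p$ be a logconcave density on $\R^d$ with covariance $\succeq\Id$. There is $\sigma\ge1/(9d^{3/2})$ such that, for every measurable $E$,
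\[
\int_Ep\le C\sup_{x\in\R^d}\Prob(x+U\in E),\qquad U\text{ uniform on }[0,\sigma]^d .
\]
\end{lemma}

\begin{proof}
Let $z$ be uniform on the cube of side $2/(9\sqrt d)$ centered at the mean of $p$, and let $t=1/(2d)$. By logconcavity and (F2), for every $x$,
\[
p((1-t)x+tz)\ge p(x)^{1-t}p(z)^t\ge e^{-Cdt}p(x).
\]
Integrate over $x\in E$, average over $z$, and change variables:
\[
\int_Ep\le e^{Cdt}(1-t)^{-d}\int p(y)\,\Prob\Big(\frac{y-tz}{1-t}\in E\Big)dy .
\]
The prefactor is bounded by a universal constant. For fixed $y$, the point $(y-tz)/(1-t)$ is uniform on a cube of side $\sigma=\frac{t}{1-t}\cdot\frac2{9\sqrt d}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shatter}]
Fix $L$ pairwise non-adjacent constraints. Their variable sets are disjoint and contain $d\le L^2$ variables in total. The corresponding marginal of $\mu$ is logconcave with covariance $\succeq\Id$.

By convexity, each set $\{x\in K_a:x\pm3we_i\notin K_a\}$ meets every line parallel to $e_i$ in length at most $3w$. So a uniform point of a cube of side $\sigma\ge1/(9L^3)$ lies in $K_a$ and makes $a$ $3w$-tight with probability at most
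\[
2\Delta\cdot3w/\sigma\le54\Delta L^{-5}.
\]
On a cube these events are independent for our $L$ constraints. By Lemma~\ref{lem:cube}, all $L$ are $3w$-tight at $X$ with probability at most $C(54\Delta L^{-5})^L$.

Now suppose that some $3w$-cluster has more than $k$ constraints. Choose one of them. Then repeatedly choose a member of the cluster at distance exactly two from the set already chosen. Each constraint is equal or adjacent to at most $\Delta^2$ constraints, and $L\Delta^2\le k$, so we can continue until $L$ are chosen. They are pairwise non-adjacent, and they form a connected set in the square of the adjacency graph.

That square has degree at most $\Delta^4$, so it has at most $n\Delta(e\Delta^4)^L$ connected sets of size $L$. The probability that $X$ is not shattered is thus at most $Cn\Delta(54e\Delta^5L^{-5})^L$. This is negligible because $\Delta\le L/C_0$.
\end{proof}

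\subsection{Product approximation}

Fix a shattered point $x^*$. Partition the variables into \emph{blocks}: the variables of each $w$-cluster at $x^*$ form one block, and each remaining variable forms its own block. A block has at most $k$ constraints and at most $k\Delta\le L^4$ variables.

Let $\bar\nu^H_y$ be defined as in~\eqref{eq:nu}, but with the factors of all constraints that are not $w$-tight at $x^*$ removed. This is a product measure over the blocks. Write $\bar\nu^H_{y,B}$ for its factor on the block $B$, and $\bar J^H(y)=h^{-2}\Cov(\bar\nu^H_y)$.

\begin{lemma}\label{lem:product}
If $\|y-x^*\|_\infty\le2Lh$, then for every $H\subset\A$:
\begin{enumerate}
\item[(i)] $\tv(\nu^H_y,\bar\nu^H_y)$ is negligible.
\item[(ii)] $\tv(\bar\nu^H_{y,B},\bar\nu_{y,B})\le L^{-240}$ for every block $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda=L^{-280}$ and $\xi=e^{-L^{38}}$. Since $\lambda/\tau=L^{20}$, the Gaussian tail bound gives
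\begin{equation}\label{eq:phi}
\phi_a(z)\ge1-\xi\ \text{ if }z+\lambda\B_2\subset K_a,\qquad \phi_a(z)\le\xi\ \text{ if }z\notin K_a+\lambda\B_2 .
\end{equation}
The same bounds hold trivially for $\one_{K_a}$.

Fix a block $B$, of dimension $d\le L^4$. Let $K_B$ be the set of points of $[-R,R]^B$ that satisfy the constraints of its cluster. It contains $\B_2$ and $x^*_B$. Let $\gamma=\mathcal N(y_B,h^2\Id)$. Then $\bar\nu_{y,B}\propto\one_{K_B}\gamma$ and $\bar\nu^H_{y,B}\propto g\gamma$, where $0\le g\le1$ is the product of the indicator of $[-R,R]^B$ and at most $k$ constraint factors.

(i) By convexity, $(1-h)x^*_B+h\B_2\subset K_B$. Consider the concentric ball of radius $h/2$. On it $g\ge1-k\xi\ge1/2$, by~\eqref{eq:phi}. All its points are within distance $3L^3h$ of $y_B$, and it contains a cube of side $h/\sqrt d$. Hence
\[
\int g\,d\gamma\ge\tfrac12(2\pi d)^{-d/2}e^{-9L^6/2}\ge e^{-5L^6}.
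\]
Consequently, for $i\in B$,
\[
\bar\nu^H_{y,B}\big(|x_i-y_i|>4L^3h\big)\le e^{5L^6}\cdot2e^{-8L^6}.
\]
By a union bound over all coordinates, a sample $x$ from $\bar\nu^H_y$ satisfies $\|x-x^*\|_\infty\le5L^3h\le w/(2\Delta)$, except with negligible probability.

For such $x$, every removed constraint satisfies $x_a+\frac w2\B_1\subset K_a$, and therefore $x_a+\lambda\B_2\subset K_a$. So the product $G\in[0,1]$ of the removed factors has $\int G\,d\bar\nu^H_y\ge1-\negl$. Since $\nu^H_y\propto G\,\bar\nu^H_y$, this proves (i).

(ii) The function $\psi(t)=\log\gamma(tK_B)$ is nonpositive and nondecreasing. It is concave because $\gamma$ is logconcave. As $\|y\|_\infty\le2R$, we have $\psi(1/2)\ge\log\gamma(\frac12\B_2)\ge-L^{30}$. Thus the slope of $\psi$ on $[3/4,\infty)$ is at most $4L^{30}$, and
\[
\gamma\big((1+\lambda)K_B\setminus(1-\lambda)K_B\big)\le9\lambda L^{30}\gamma(K_B).
\]
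We have $(1-\lambda)K_a+\lambda\B_2\subset K_a$ and $K_a+\lambda\B_2\subset(1+\lambda)K_a$. So~\eqref{eq:phi} shows that $|g-\one_{K_B}|\le k\xi$ outside this shell. Using $\gamma(K_B)\ge e^{-L^{30}}$, we conclude that
\[
\tv(\bar\nu^H_{y,B},\bar\nu_{y,B})\le\frac{\int|g-\one_{K_B}|\,d\gamma}{\gamma(K_B)}\le9\lambda L^{30}+k\xi e^{L^{30}}\le L^{-240}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

Call a block \emph{spoiled} if some constraint of its cluster is not in $H$. On all other blocks, $\bar\nu^H_{y,B}=\bar\nu_{y,B}$. We claim that
\begin{equation}\label{eq:spoiled}
\#\{\text{spoiled blocks}\}\le L^{22}|u|^2 .
\end{equation}

Call a constraint $b$ \emph{displaced} if $\|u_b\|_1>w$. Since $\sum_b\|u_b\|_1^2\le\Delta^2|u|^2$, there are at most $\Delta^2|u|^2/w^2$ displaced constraints. For any other constraint,
\[
w\text{-tight at }x^*\ \Longrightarrow\ 2w\text{-tight at }x\ \Longrightarrow\ 3w\text{-tight at }x^*.
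\]
Let $a$ be $w$-tight at $x^*$, and let $\Gamma$ be the $3w$-cluster at $x^*$ that contains it. Suppose that no displaced constraint shares a variable with a member of $\Gamma$. Then $a$ is $2w$-tight at $x$, and its $2w$-cluster at $x$ is contained in $\Gamma$. As $|\Gamma|\le k$, it follows that $a\in H(x)\subset H$.

A displaced constraint shares variables with at most $\Delta$ of the $3w$-clusters, and each of these contains at most $k$ of the $w$-clusters. So there are at most $k\Delta^3|u|^2/w^2$ spoiled blocks, which gives~\eqref{eq:spoiled}.

\medskip\noindent
(i) Each block factor is supported in $L^3\B_2$. Couple the two product measures block by block. By~\eqref{eq:tvto}, \eqref{eq:spoiled} and Lemma~\ref{lem:product}(ii),
\[
W_2(\bar\nu^H_{y^*},\bar\nu_{y^*})^2\le L^{22}|u|^2\cdot4L^6\cdot L^{-240}=4L^{-212}|u|^2 .
\]
By Lemma~\ref{lem:product}(i) and~\eqref{eq:tvto}, both $W_2(\nu^H_{y^*},\bar\nu^H_{y^*})$ and $W_2(\nu_{y^*},\bar\nu_{y^*})$ are negligible. The triangle inequality gives (i).

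\medskip\noindent
(ii) If $|u|\le h$, then~\eqref{eq:spoiled} shows that no block is spoiled. Hence $\bar\nu^H_{y^*}=\bar\nu_{y^*}$, and Lemma~\ref{lem:product}(i) applies.

\medskip\noindent
(iii) Let $y=y^*+ru$. Then $\|y-y^*\|_\infty\le2RL^{-42}\le L^{-41}/4$, so Lemma~\ref{lem:product} applies at both $y$ and $y^*$. By its first part and~\eqref{eq:tvto}, $\|J^H(y)-\bar J^H(y)\|$ and $\|J(y^*)-\bar J(y^*)\|$ are negligible.

The barred matrices are block diagonal, so operator norms can be bounded one block at a time. Lemma~\ref{lem:product}(ii) and~\eqref{eq:tvto} give
\[
\|\bar J^H(y)-\bar J(y)\|\le6h^{-2}L^6L^{-240}\le L^{-200}.
\]
Lemma~\ref{lem:tilt}(iii), applied on each block, gives
\[
\|\bar J(y)-\bar J(y^*)\|\le\frac2h\max_B|y_B-y^*_B|\le2L^{14}\|y-y^*\|_\infty\le\tfrac12L^{-27}.
\]
Adding the four bounds proves (iii). \qed

\section{Contraction from a cold start}\label{sec:contraction}

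We couple the chain with a stationary copy of the exact chain and study their difference $u_t$. By Lemma~\ref{lem:tilt}(i), a step that does not shorten $u_t$ also hardly changes it. So if there were no contraction for a long time, $u_t$ would stay close to its initial value. Meanwhile the stationary copy forgets its past, and at a fresh stationary point every fixed direction is contracted on average. Lemma~\ref{lem:local}(iii) transfers this infinitesimal contraction to the long vector $u_t$.

\subsection{The stationary chain}

\begin{lemma}\label{lem:stationary}
Let $\bar M(x)=\E\big[\Id-J(x+h^2v+hZ)\big]$ and $N=L^{28}$. Then
\[
\E_\mu\bar M\succeq L^{-26}\Id,\qquad \E_\mu\big\|P^N\bar M-\E_\mu\bar M\big\|\le\negl .
\]
\end{lemma}

\begin{proof}
Let $X\sim\mu$ and $Y=X+h^2v+hZ$. Put $\alpha=R^2/(R^2+h^2)$. Conditional expectation is the best predictor, so
\[
\E\Cov(X\mid Y)\preceq\Cov(X-\alpha Y)\preceq\big((1-\alpha)^2R^2+\alpha^2h^2\big)\Id=\alpha h^2\,\Id .
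\]
Hence $\E_\mu\bar M\succeq(1-\alpha)\Id\succeq L^{-26}\Id$.

The second claim follows from the spectral gap of the proximal sampler (see~\cite{CCSW22}), for which we include a short proof. Let $f\in L^2(\mu)$ and $F(y)=\int f\,d\nu_y$. Then $\nabla F(y)=h^{-2}\Cov_{\nu_y}(f(X),X)$, so $|\nabla F(y)|^2\le h^{-2}\Var_{\nu_y}f$. The law of $Y$ has Poincar\'e constant at most $C_P(\mu)+h^2$. Therefore, by (F1),
\[
\Var_\mu f=\E\Var_{\nu_Y}f+\Var F(Y)\le\big(2+C_P(\mu)h^{-2}\big)\E\Var_{\nu_Y}f\le L^{27}\langle f,f-Pf\rangle_\mu .
\]
Since $P$ is positive semidefinite, $P^N$ has norm at most $e^{-L}$ on functions of mean zero. Apply this to each entry of $\bar M$, noting that the entries are bounded by $1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}

\paragraph{Step 1: the coupling.} Let $X_0^*\sim\mu$. Let $H_t=H(X_t)$ for the hybrid chain and $H_t=\A$ for the exact chain. Given the history $\mathcal F_t$, draw a standard Gaussian $Z_t$ and set
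\[
Y_t=X_t+h^2v+hZ_t,\qquad Y^*_t=X^*_t+h^2v+hZ_t,\qquad u_t=X_t-X_t^*=Y_t-Y_t^*.
\]
Then draw a triple with conditional laws
\[
X_{t+1}\sim\nu^{H_t}_{Y_t},\qquad \hat X_{t+1}\sim\nu^{H_t}_{Y_t^*},\qquad X^*_{t+1}\sim\nu_{Y^*_t},
\]
by gluing measurably chosen optimal couplings of the two consecutive pairs. The process $(X_t^*)$ is a stationary Markov chain with kernel $P$ with respect to $(\mathcal F_t)$. Note that hybrid and exact measures are compared only at the stationary center $Y_t^*$.

Let $G_t$ be the event that $X_t^*$ is shattered and $\|Z_t\|_\infty\le L$. Its complement has negligible probability by Lemma~\ref{lem:shatter}. On $G_t$, Lemma~\ref{lem:local} applies with $(x^*,y^*,x)=(X^*_t,Y^*_t,X_t)$. All states lie in $Q$, so squared distances between them are at most $4R^2n$. Hence $G_t^c$ contributes a negligible amount to each expectation below.

\paragraph{Step 2: one-step estimates.} Put $\eta=L^{-100}$ and $M_t=\Id-J(Y_t^*)$. Define
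\[
e_t=\E|u_t|^2,\qquad d_t=\E\int_0^1\big\langle u_t,\big(\Id-J^{H_t}(Y^*_t+ru_t)\big)u_t\big\rangle\,dr .
\]
Lemma~\ref{lem:tilt}(i) and Lemma~\ref{lem:local}(i) give
\begin{gather*}
\E|X_{t+1}-\hat X_{t+1}|^2\le e_t-d_t,\qquad \E|X_{t+1}-\hat X_{t+1}-u_t|^2\le d_t,\\
\E|\hat X_{t+1}-X^*_{t+1}|^2\le\eta^2e_t+\negl .
\end{gather*}
By Cauchy--Schwarz,
\begin{align}
e_{t+1}&\le e_t-d_t+3\eta e_t+\negl,\label{eq:energy}\\
\E|u_{t+1}-u_t|^2&\le2d_t+2\eta^2e_t+\negl.\label{eq:move}
\end{align}
The integrand in $d_t$ is nonnegative. Keeping only $r\le L^{-42}$ and using Lemma~\ref{lem:local}(iii), we also get
\begin{equation}\label{eq:linear}
\E\langle u_t,M_tu_t\rangle\le L^{42}d_t+L^{-27}e_t+\negl .
\end{equation}

\paragraph{Step 3: contraction over $N+1$ steps.} Fix a time $j$, and let $\mathcal D=\sum_{t=j}^{j+N}d_t$. Since $\eta N=L^{-72}$, inequality~\eqref{eq:energy} gives $e_t\le2e_j+\negl$ for $j\le t\le j+N$. Then~\eqref{eq:move} and Cauchy--Schwarz give
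\begin{equation}\label{eq:drift}
\E|u_{j+N}-u_j|^2\le2N\mathcal D+4N^2\eta^2e_j+\negl .
\end{equation}
The vector $u_j$ is $\mathcal F_j$-measurable, $X_j^*\sim\mu$, and $\E[M_{j+N}\mid\mathcal F_j]=P^N\bar M(X_j^*)$. So Lemma~\ref{lem:stationary} yields
\[
\E\langle u_j,M_{j+N}u_j\rangle\ge L^{-26}e_j-\negl .
\]
On the other hand, $0\preceq M_{j+N}\preceq\Id$ implies
\[
\langle u_j,M_{j+N}u_j\rangle\le2\langle u_{j+N},M_{j+N}u_{j+N}\rangle+2|u_{j+N}-u_j|^2 .
\]
Combining these with~\eqref{eq:linear} and~\eqref{eq:drift}, we find
\[
L^{-26}e_j\le(2L^{42}+4N)\mathcal D+(4L^{-27}+8N^2\eta^2)e_j+\negl .
\]
Thus $\mathcal D\ge\frac16L^{-68}e_j-\negl$. Summing~\eqref{eq:energy} now gives
\[
e_{j+N+1}\le e_j-\mathcal D+6(N+1)\eta e_j+\negl\le(1-L^{-69})e_j+\negl .
\]
The negligible term is uniform in $j$ and in the starting point. Iterating $L^{70}$ times, we obtain
\[
e_T\le4R^2n\,e^{-L}+L^{69}\cdot\negl,
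\]
which is negligible. This proves the Wasserstein bound.

\paragraph{Step 4: total variation.} By Markov's inequality, the event $G_T\cap\{|u_T|\le h\}$ fails with negligible probability. On this event, Lemma~\ref{lem:tilt}(ii) and Lemma~\ref{lem:local}(ii) give
\[
\tv\big(\nu^{H_T}_{Y_T},\nu_{Y_T^*}\big)\le|u_T|/2h+\negl .
\]
The expectation of the left side bounds $\tv(\mathrm{law}(X_{T+1}),\mu)$, which is therefore negligible. \qed

\section{Implementing a step: Proof of Lemma~\ref{lem:implement}}\label{sec:implement}

Testing whether a constraint is $2w$-tight takes at most $2\Delta$ membership queries. To decide whether it belongs to $H=H(x)$, explore its cluster and stop if $k+1$ members are found. This can be done for all constraints in parallel.

Except with negligible probability, the center $y$ satisfies $\|y\|_\infty\le2R$. It remains to sample from $\nu^H_y$ for such $y$. Below, $x$ denotes the variable being sampled.

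Introduce a variable $z_a\in\R^{S_a}$ for each $a\notin H$. Then $\nu^H_y$ is the $x$-marginal of the density proportional to
\[
\exp\Big(-\frac{|x-y|^2}{2h^2}-\sum_{a\notin H}\frac{|x_a-z_a|^2}{2\tau^2}\Big)\,\one_Q(x)\prod_{a\in H}\one_{K_a}(x_a)\prod_{a\notin H}\one_{K_a}(z_a).
\]
Start from $x=0$. In each round, resample $z$ given $x$, and then $x$ given $z$.

\paragraph{Cost of a round.} Given $x$, the $z_a$ are independent, and $z_a$ has law $\mathcal N(x_a,\tau^2\Id)$ conditioned on $K_a$. To describe the other update, let $n_i\le\Delta$ be the number of constraints outside $H$ that contain $i$, and put
\[
q_i=n_i+\frac{\tau^2}{h^2},\qquad m_i(z)=\frac1{q_i}\Big(\frac{\tau^2}{h^2}y_i+\sum_{a\notin H,\ i\in S_a}z_{a,i}\Big).
\]
Given $z$, the vector $x$ has law $\bigotimes_i\mathcal N(m_i(z),\tau^2/q_i)$, conditioned on $Q$ and on the constraints in $H$. This factorizes over the clusters that make up $H$ and the remaining single variables.

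So a round consists of at most $n(\Delta+1)$ sampling problems, in two parallel batches. Each has dimension at most $L^4$, a domain between $\B_2$ and $L^3\B_2$, and an $L^C$-Lipschitz convex potential. By (F5), each can be solved with error $e^{-L}$ in time $L^C$.

\paragraph{Number of rounds.} Suppose the updates are exact, and let $|x|_q^2=\sum_iq_ix_i^2$. By Lemma~\ref{lem:tilt}(i), with $\tau$ in place of $h$, the $z$-updates from two states $x,\tilde x$ can be coupled so that
\[
\E|z-\tilde z|^2\le\sum_{a\notin H}|x_a-\tilde x_a|^2\le|x-\tilde x|_q^2 .
\]
The same lemma in the coordinates $\sqrt{q_i}\,x_i$ couples the next states $x',\tilde x'$ so that, given $z$ and $\tilde z$,
\[
\E|x'-\tilde x'|_q^2\le|m(z)-m(\tilde z)|_q^2\le\max_i\frac{n_i}{q_i}\,|z-\tilde z|^2\le(1-\tau^2)|z-\tilde z|^2 .
\]
The middle inequality is Cauchy--Schwarz.

Take $\tilde x$ to be stationary. After $L\tau^{-2}$ rounds, $\E|x-\tilde x|_q^2$ is negligible. By Lemma~\ref{lem:tilt}(ii), the next $z$-updates differ by at most $|x-\tilde x|_q/2\tau$ in total variation. So one further round brings the law of $x$ within a negligible total variation distance of $\nu^H_y$. There are at most $nL^C$ calls to (F5), and their errors add up to a negligible amount. \qed

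\appendix

\section{Reduction to normal form}\label{app:normal}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Let $\mu$ be $\Delta$-sparse and $R$-conditioned, and let $X\sim\mu$.

\emph{Lifting.} Let $E_a$ be independent standard exponential variables, independent of $X$, and put $U_a=V_a(X_a)-V_a(0)-3+E_a$. The pair $(X,U)$ has density proportional to $e^{-\sum_at_a}$ on the set of $(x,t)$ satisfying
\[
x_a\in K_a,\qquad t_a\ge V_a(x_a)-V_a(0)-3\qquad(a\in\A).
\]
These constraints are convex and $(\Delta+1)$-sparse, in dimension $n'\le n(\Delta+1)$. Each contains $R^{-1}\B_2$, since $V_a-V_a(0)\le2$ on that ball.

For $\beta\in\R^\A$, let $F_\beta(x)=\sum_a\beta_aV_a(x_a)$. We have $|\nabla F_\beta|^2\le\Delta\sum_a\beta_a^2|\nabla V_a|^2$ and $\E|\nabla V_a(X_a)|^2\le C\Delta R^4$. By (F1), $\Var F_\beta(X)\le\Lambda^2|\beta|^2$ with $\Lambda=C\Delta R^3\sqrt{\log n}$.

Let $\sigma$ be the standard deviation of $\langle\alpha,X\rangle+\langle\beta,U\rangle$. Then $\sigma^2=|\beta|^2+\Var(\langle\alpha,X\rangle+F_\beta(X))$, so
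\[
|\beta|\le\sigma,\qquad |\alpha|/R\le(1+\Lambda)\sigma,\qquad \sigma\le R|\alpha|+(1+\Lambda)|\beta| .
\]
Also $|\E U_a|\le C\Delta R^3$. Hence, for some known $R'$ with $R\le R'\le C(R\Delta\log2n)^C$, the lifted measure has covariance between $R'^{-2}\Id$ and $R'^2\Id$, and its mean has $\ell_\infty$ norm at most $R'$.

\emph{Truncation.} Restrict the lifted measure to the centered cube of half-side $R'(2+\log(C_1n'/\epsilon))$, where $C_1$ is a large universal constant. Intersect each constraint set with the corresponding cube. By (F2), this removes mass $p\le\epsilon/C_1$. By Cauchy--Schwarz and the fourth moment bound implied by (F2), the variance of every linear functional changes by a factor $1+O(\sqrt p)$, which lies in $[1/2,2]$.

\emph{Rescaling.} Dilate by $2R'$. The result is in normal form, with parameter at most $C(R\Delta\log(n/\epsilon))^C$. Sample it with error $\epsilon/2$, undo the dilation, and discard the auxiliary coordinates.
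\end{proof}

\section{Two families of well-conditioned targets}\label{app:examples}

Theorem~\ref{thm:main} applies, with $R$ polynomial in $\Delta$, to the following targets.
\begin{enumerate}
\item[(a)] The standard Gaussian conditioned on a centrally symmetric closed convex set $K\supset\B_2$ defined by $\Delta$-sparse constraints.
\item[(b)] The uniform measure on $K=\{x\ge0:Ax\le\one\}$, where $A$ is a $0/1$ matrix with between $1$ and $\Delta$ ones in each row and column. Here one translates the point $\one/(2\Delta)$ to the origin.
\end{enumerate}
Both are $(\Delta+1)$-sparse, and only the covariance bounds need checking.

In both cases $\Cov(\mu)\preceq\Id$. For (a) this is (F3). For (b) we use an inequality of Klartag~\cite{Kla09}: if $X$ is uniform on an unconditional convex body and the $f_i$ are even and continuous, then $\Var\sum_if_i(X_i)\le\sum_i(\operatorname{osc}f_i)^2$, with oscillations taken over the body. Apply it to $f_i(r)=\alpha_i|r|$ on $\{x:(|x_1|,\dots,|x_n|)\in K\}\subset[-1,1]^n$.

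For the lower bound, split the variables into at most $\Delta^2$ classes so that no constraint contains two variables of the same class. The variables of a class are independent given all the others. Therefore
\[
\Cov(\mu)\succeq\Delta^{-2}\min_i\E\Var(X_i\mid X_{-i})\,\Id .
\]
Fix $i$, let $\partial i$ be the set of other variables sharing a constraint with $i$, and let $t=1/(2\Delta^2)$. The range of $X_i$ given the other coordinates is an interval that depends only on $X_{\partial i}$. Also $(1-t)^{|\partial i|}\ge1/2$.

In (b), multiplying the coordinates in $\partial i$ by $1-t$ maps $K$ onto a subset of itself with at least half its volume. On that subset the interval has length at least $t$.

In (a), the density of $X_{\partial i}$ is even and logconcave, so it is nonincreasing along rays from the origin. With probability at least $1/2$, the vector $X_{\partial i}$ therefore lies in $1-t$ times the projection of $K$, and then the interval has length at least $2t$. With probability at least $1/4$ we also have $|X_i|\le2$, in which case the conditional density of $X_i$ is at most $C/t$.

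In both cases $\E\Var(X_i\mid X_{-i})\ge ct^2$, so $\Cov(\mu)\succeq c\Delta^{-6}\Id$.

\end{document}
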